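# Policy Gradient-based LQG Control with Probabilistic Risk Constraints: A Sharp Threshold and Model Free Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient (PG) methods that minimize the average quadratic cost of a linear Gaussian system over linear state feedback gains, subject to a bound on the probability that the state enters a half-space. Naha and Dey stated that the Lagrangian of this problem is gradient dominated, that natural policy gradient (NPG) minimizes it at a linear rate, and that there is no duality gap. We find the exact threshold for these statements. They hold in every dimension if the risk-neutral regulator enters the half-space with probability at most $\bar\Phi(1/2)\approx0.3085$, where $\bar\Phi$ is the Gaussian tail. At every higher level, all three fail for a system with two states. We then remove the restriction by rescaling the multiplier. The resulting single-loop method converges linearly to the constrained optimum under Slater's condition, for any number of chance constraints. With an unknown model, it finds the optimal gain to accuracy $\eta$ from $\tilde O(\eta^{-2})$ transitions, and this exponent is optimal.

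## I. Introduction

The linear quadratic regulator (LQR) minimizes an average cost and places no limit on how often the state reaches a dangerous region. A chance constraint supplies such a limit, for example on the fraction of time a vehicle spends beyond a boundary or a structure is overloaded. When the dynamics are unknown, it is natural to charge a fixed penalty for each violation and apply a PG method. The penalty is bounded and not quadratic, so the convergence theory for the LQR does not apply. We determine when this approach is guaranteed to work, and how to modify it otherwise.

### A. Related Work

Under Gaussian noise and linear feedback, a half-space chance constraint is equivalent to a variance bound. Schildbach et al. [2] use this equivalence to design controllers by semidefinite programming. Hutchinson et al. [3] combine it with model estimation and obtain $\tilde O(\sqrt T)$ regret while satisfying the constraints during learning.

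For the unconstrained LQR, PG methods converge globally [4]–[6], and $\tilde O(1/\eta)$ samples suffice for a cost gap of $\eta$ [7]. Primal-dual PG methods for quadratic cost or risk constraints are analyzed in [8]–[10], where, to our knowledge, the rates obtained are sublinear. Li and Malikopoulos [11] prove asymptotic convergence of an actor-critic method under a variance constraint. Linear last-iterate rates are known for finite constrained Markov decision processes [12].

The closest work is that of Naha and Dey [1], whose formulation we adopt. For one constraint and a known model, their Lemmas 4–6 assert gradient dominance, global linear convergence of NPG for a fixed multiplier, and strong duality. They deduce a sublinear rate for a nested primal-dual scheme. They leave the Gauss-Newton proof and the unknown model case to later work.

Their proof of gradient dominance passes through the inequality $\|\nabla_K\mathcal L\|\ge\|\nabla J\|$. This would force every minimizer of the Lagrangian $\mathcal L$ to be the risk-neutral gain. We show that the three assertions are false without a further hypothesis, and we use none of them.

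### B. Our Approach and Contributions

At each gain, the gradient of the Lagrangian equals that of an LQR cost with a gain-dependent weight. Stationary points therefore solve a scalar fixed-point equation, which we analyze through a concavity property and an inequality for the Gaussian density. Our results are as follows.

1. Up to the threshold $\bar\Phi(1/2)$, the Lagrangian is gradient dominated on the whole stabilizing set. PG, NPG and Gauss-Newton policy gradient (GNPG) converge linearly (Theorem 1). The threshold cannot be raised (Theorem 2).
2. We characterize the pairs of risk-neutral and permitted violation probabilities that guarantee strong duality (Theorem 3).
3. On both sides of the threshold, and with any number of constraints, a single-loop primal-dual method converges linearly in the last iterate (Theorem 4).
4. We prove finite-sample guarantees for the unknown model case, and a lower bound that matches the guarantee for the constrained problem (Theorem 5).

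Several tools are borrowed. The concavity calculation is the one used for the secular equation in spline smoothing and trust-region methods [13], [14]. Theorem 4 uses a potential function of the type in [15] and Hoffman's bound [16], whose application to dual ascent follows Luo and Tseng [17]. The gradient estimator is that of Williams [18].

### C. Organization

Sections II and III describe the problem and the algorithms. Section IV states the results, Section V evaluates an example, and Section VI concludes. The longer proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\varphi$, $\bar\Phi$ | Standard normal density and upper tail |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$ | Frobenius (or Euclidean) norm, spectral norm |
| $\sigma_{\min}$, $\rho$ | Smallest singular value, spectral radius |
| $[\cdot]_+$ | Componentwise positive part |
| $a$, $C$ | Positive constants that may change between occurrences |
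| $\tilde O$ | Order up to powers of $\log(1/\eta)$ and $\log(1/\gamma)$, for accuracy $\eta$ and failure probability $\gamma$ |

The constants $a,C$ may depend on the problem, the method and the initial point. They do not depend on the step sizes, the accuracy or the iteration.

## II. Problem Formulation

The system and the policy are
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=-Kx_k+\sigma_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^p$. The noises $w_k\sim\mathcal N(0,\Sigma_w)$ and $\sigma_k\sim\mathcal N(0,\Sigma_\sigma)$ are all independent. We assume that $(A,B)$ is stabilizable and that $W=\Sigma_w+B\Sigma_\sigma B^\top\succ0$. Write $A_K=A-BK$ and $\mathcal K=\{K:\rho(A_K)<1\}$.

Let $J(K)$ be the long-run average of $\mathrm E[x_k^\top Qx_k+u_k^\top Ru_k]$, where $Q,R\succ0$. Let $J_c(K)$ be the long-run average of $\mathrm P\{q^\top x_{k+1}\ge\epsilon\}$, where $q\ne0$ and $\epsilon>0$. By the tower property, this is the risk functional of [1]. Replacing $q$ by $q/\epsilon$, we take the limit in the risky event to be $1$. For $\delta\in(0,1/2)$, the problem is
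$$\min_{K\in\mathcal K}J(K)\quad\text{subject to}\quad J_c(K)\le\delta.\tag{2}$$

The stationary law of the state is $\mathcal N(0,\Sigma_K)$, where $\Sigma_K=W+A_K\Sigma_KA_K^\top$. Put $s(K)=q^\top\Sigma_Kq$ and $z(K)=s(K)^{-1/2}$. Then
$$J(K)=\operatorname{tr}\big((Q+K^\top RK)\Sigma_K\big)+\operatorname{tr}(R\Sigma_\sigma),\qquad J_c(K)=\bar\Phi(z(K)).\tag{3}$$
The constraint is thus $z(K)\ge z_\delta:=\bar\Phi^{-1}(\delta)$.

### A. Reward Structure

Charging $\lambda\ge0$ for each violation gives the Lagrangian
$$\mathcal L(K,\lambda)=J(K)+\lambda(J_c(K)-\delta).\tag{4}$$
We compare it with $J_\nu=J+\nu s$ for $\nu\ge0$, which is the LQR cost with state weight $Q+\nu qq^\top$. Let
$$\omega(t)=\tfrac12t^3\varphi(t).$$
This function increases on $(0,\sqrt3]$, decreases afterwards, and is less than $1/4$. The chain rule gives
$$\nabla_K\mathcal L(K,\lambda)=\nabla J_\nu(K)\quad\text{at }\nu=\lambda\,\omega(z(K)).\tag{5}$$

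For a pair $(K,\nu)$, define $P$, $H$ and $E$ by
$$P=Q+\nu qq^\top+K^\top RK+A_K^\top PA_K,\qquad H=R+B^\top PB,\qquad E=HK-B^\top PA.$$
Let $K(\nu)$ be the minimizer of $J_\nu$, and set
$$\Delta_\nu(K)=J_\nu(K)-J_\nu(K(\nu)),\qquad Z(\nu)=z(K(\nu)),\qquad z_{\rm lq}=Z(0).$$
The risk-neutral gain $K(0)$ has violation probability $\bar\Phi(z_{\rm lq})$.

We also consider $r$ constraints $J_{c,j}(K)\le\delta_j$, with vectors $q_j$ and corresponding $s_j,z_j$. Then $\lambda,\nu\in\mathbb R^r_+$, and the terms containing them are summed over $j$. Theorems 1–3 and 5(a) concern $r=1$.

## III. PG-based Algorithms under Study

### A. NPG and GNPG for a Fixed Multiplier

All policy updates have the form
$$K'=K-\alpha\,\mathcal M^{-1}\nabla_K\mathcal L(K,\lambda),\tag{6}$$
where $\mathcal M$ is a symmetric positive definite operator on $\mathbb R^{p\times n}$ that depends continuously on $(K,\lambda)$. Plain PG uses the identity. NPG uses $\mathcal MX=X\Sigma_K$, as in [1]. GNPG, in the form given in [4], uses $\mathcal MX=HX\Sigma_K$ with $\nu$ as in (5).

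### B. Primal-Dual Method with a Rescaled Multiplier

The next method stores $\nu$ and recomputes $\lambda$ from the current violation probabilities, using $z_j(K)=\bar\Phi^{-1}(J_{c,j}(K))$.

**Algorithm 1.** Choose $K_0\in\mathcal K$, $\nu_0\in\mathbb R_+^r$ and $\alpha,\beta>0$. For $i=0,1,\dots$:

1. Set $\lambda_{i,j}=\nu_{i,j}/\omega(z_j(K_i))$ for each $j$.
2. Obtain $K_{i+1}$ by one step of (6) at $(K_i,\lambda_i)$.
3. Set $\nu_{i+1,j}=\big[\nu_{i,j}+\beta\big(z_j(K_{i+1})^{-2}-z_{\delta_j}^{-2}\big)\big]_+$ for each $j$.

### C. Model Free NPG

Suppose $\Sigma_\sigma\succ0$. At each gain, generate $M$ independent trajectories of $T+1$ transitions from $x_0=0$. For each trajectory, form
$$f=x_T^\top Qx_T+u_T^\top Ru_T,\qquad b_j=\mathbf 1\{q_j^\top x_{T+1}\ge1\},\qquad\Gamma=-\Sigma_\sigma^{-1}\sum_{k=0}^T\sigma_kx_k^\top.\tag{7}$$
The averages of $f\Gamma$, $b_j\Gamma$, $b_j$ and $x_Tx_T^\top$ replace $\nabla J$, $\nabla J_{c,j}$, $J_{c,j}$ and $\Sigma_K$, respectively. This requires no knowledge of $A$, $B$ or $\Sigma_w$. A run in which an update is undefined counts as a failure.

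## IV. Analytical Results

We start from standard facts about LQR costs with positive definite weights. They hold for any $r$.

**Lemma 1** ([4]–[6]). *The cost $J_\nu$ is analytic on the open set $\mathcal K$ and has compact sublevel sets. Its gradient is $2E\Sigma_K$, and its only stationary point is the Riccati gain $K(\nu)$. For $K$ and $K'=K+D$ in $\mathcal K$,*
$$J_\nu(K')-J_\nu(K)=\operatorname{tr}\big(\Sigma_{K'}(2D^\top E+D^\top HD)\big),\tag{8}$$
$$\frac{\sigma_{\min}(W)}{\|H\|_2}\|E\|^2\le\Delta_\nu(K)\le\frac{\|\Sigma_{K(\nu)}\|_2}{\sigma_{\min}(R)}\|E\|^2.\tag{9}$$

Applying (8) at $K(\nu)$ gives
$$\Delta_\nu(K)\ge\sigma_{\min}(W)\sigma_{\min}(R)\|K-K(\nu)\|^2.\tag{10}$$
The Hessian of $J_\nu$ at $K(\nu)$ is therefore positive definite, and $K(\nu)$ is analytic in $\nu$ by the implicit function theorem. Since $J_c$ is bounded and analytic, $\mathcal L(\cdot,\lambda)$ is also analytic with compact sublevel sets. We write
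$$G(K)=\mathcal L(K,\lambda)-\min_{\mathcal K}\mathcal L(\cdot,\lambda).$$

The threshold comes from the next two lemmas. The first concerns the system, and the second concerns the Gaussian density.

**Lemma 2** (Concavity). *The function $Z$ is analytic on $[0,\infty)$. Either it is constant, or it is strictly concave with $Z'>0$. Moreover, with $q_0=1/(q^\top Q^{-1}q)$,*
$$\Delta_\nu(K)\ge(\nu+q_0)\Big(\frac1{z(K)}-\frac1{Z(\nu)}\Big)^2.\tag{11}$$

*Proof.* See Appendix II. ∎

**Lemma 3.** *The function $(t-\frac12)/\omega(t)$ is increasing on $(0,\infty)$. If $y<\frac12$, then $(t-y)/\omega(t)$ has negative derivative at $t=1$.*

*Proof.* Since $\omega'/\omega=(3-t^2)/t$,
$$\frac{d}{dt}\,\frac{t-y}{\omega(t)}=\frac{(t-1)^2(t+\frac32)+(y-\frac12)(3-t^2)}{t\,\omega(t)}.\qquad∎$$

Together they bound the Lagrangian gap by the gap of the LQR problem that has the same gradient.

**Lemma 4** (Comparison). *Let $m=z_{\rm lq}-\frac12\ge0$ and $\lambda>0$. Then $\mathcal L(\cdot,\lambda)$ has exactly one stationary point. There is $\theta>0$ such that, for every $K\in\mathcal K$ and $\nu=\lambda\omega(z(K))$,*
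$$G(K)\le\Big[1+\theta^{-2}\Big(1+\min\Big\{\frac8{z(K)},\frac{2\lambda}{q_0}\Big\}\Big)\Big]\Delta_\nu(K).\tag{12}$$
*If $m>0$, one can take $\theta=m/(m+4)$.*

*Proof.* See Appendix III. ∎

To state the rates, define
$$\kappa=1+\theta^{-2}\Big(1+\frac{2\lambda}{q_0}\Big),\qquad S_\lambda=\max_{0\le\nu\le\lambda/4}\|\Sigma_{K(\nu)}\|_2,\qquad g_K=\sum_{k\ge0}\|q^\top A_K^kB\|.$$

**Theorem 1** (Gradient dominance and convergence rate). *Suppose $J_c(K(0))\le\bar\Phi(1/2)$, that is, $z_{\rm lq}\ge\frac12$. Let $\lambda>0$.*

*(a) For every $K\in\mathcal K$,*
$$G(K)\le\frac{\kappa S_\lambda}{4\sigma_{\min}(R)\sigma_{\min}(W)^2}\,\|\nabla_K\mathcal L(K,\lambda)\|^2.$$

*(b) An NPG step with $0<\alpha\le\frac12(\|H\|_2+\lambda g_K^2)^{-1}$ gives $K'\in\mathcal K$ and*
$$G(K')\le\Big(1-\frac{2\alpha\,\sigma_{\min}(W)\sigma_{\min}(R)}{\kappa S_\lambda}\Big)G(K).$$

*(c) From any $K_0\in\mathcal K$, every method (6) with a sufficiently small constant step size keeps all gains stabilizing and satisfies $G(K_i)\le(1-a\alpha)^iG(K_0)$.*

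*Proof.* See Appendix IV. ∎

**Theorem 2** (Sharpness). *For every prescribed $z_{\rm lq}\in(0,\frac12)$, there are a system with $n=2$, $p=1$ and an open interval of multipliers for which $\mathcal L(\cdot,\lambda)$ has a non-global local minimizer with positive definite Hessian. In particular, gradient dominance fails. For all small $\alpha$, each method (6) converges to this minimizer from an open set of initial gains.*

*Proof.* See Appendix V. ∎

**Remark 1.** The hypothesis of Theorem 1 involves only the risk-neutral gain. The initial gain may have any violation probability. The threshold of $30.85\%$ also lies well beyond the range in which the penalty is convex. The violation probability is convex in the variance only below $\bar\Phi(\sqrt3)\approx4.2\%$, and in the standard deviation only below $\bar\Phi(\sqrt2)\approx7.9\%$.

### A. Finding the Optimal Multiplier

**Assumption 1** (Slater's condition). Some $\bar K\in\mathcal K$ satisfies every chance constraint strictly.

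Strong duality means that $\sup_{\lambda\ge0}\min_K\mathcal L(K,\lambda)$ equals the optimal value of (2). If $z_\delta\le z_{\rm lq}$, it holds with $\lambda=0$. The next theorem treats the remaining case.

**Theorem 3** (Strong duality). *Fix $0<z_{\rm lq}<z_\delta$. Strong duality holds for all problems that have these two values and satisfy Assumption 1 if and only if*
$$F(y):=\int_{z_\delta}^y\Big(\frac{t-z_{\rm lq}}{\omega(t)}-\frac{z_\delta-z_{\rm lq}}{\omega(z_\delta)}\Big)\varphi(t)\,dt\ge0\quad\text{for all }y\ge z_{\rm lq}.\tag{13}$$
*When (13) fails, a system with two states has a positive duality gap. In particular:*

*(a) Condition (13) holds for every $\delta$ if $z_{\rm lq}\ge\frac12$.*

*(b) It fails at $\delta=\bar\Phi(1)$ for every $z_{\rm lq}<\frac12$.*

*(c) For each $\delta\in(0,\frac12)$, it fails when $z_{\rm lq}$ is small enough.*

*Proof.* See Appendix V. ∎

When there is a gap, the solution of (2) minimizes $\mathcal L(\cdot,\lambda)$ for no $\lambda$. Exact inner minimization, as prescribed in [1, Algorithm 3], then never returns it. Algorithm 1 avoids this obstruction.

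**Theorem 4** (Linear convergence without a threshold). *Let $r\ge1$ and let Assumption 1 hold. The constrained problem has a unique solution $K^*$. For every $(K_0,\nu_0)\in\mathcal K\times\mathbb R^r_+$, there are $\bar\alpha,\bar\beta>0$ with the following property. If $0<\alpha\le\bar\alpha$ and $0<\beta\le\bar\beta\alpha$, all gains of Algorithm 1 are stabilizing and*
$$\|K_i-K^*\|^2\le C(1+a\beta)^{-i}.$$

*Proof.* See Appendix VI. ∎

**Remark 2.** The cost error and the constraint violations also decay linearly, because $J$ and $J_{c,j}$ are locally Lipschitz. We do not assume unique multipliers, strict complementarity or independent constraint gradients.

### B. The Unknown Model Scenario

**Theorem 5** (Sample complexity). *Let $\Sigma_\sigma\succ0$ and $\eta,\gamma\in(0,\frac13)$. Use NPG with the estimates (7), and fix step sizes as in Theorem 1(c) or Theorem 4. There are choices of $M$ and $T$ for which, with probability at least $1-\gamma$, all gains are stabilizing and the gain $\hat K$ after $O(\log(1/\eta))$ iterations satisfies the following.*

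*(a) Under the hypotheses of Theorem 1, update (6) gives $G(\hat K)\le\eta$ using $\tilde O(\eta^{-1})$ transitions.*

*(b) Under those of Theorem 4, Algorithm 1 gives $\|\hat K-K^*\|\le\eta$ using $\tilde O(\eta^{-2})$ transitions.*

*Conversely, there is a fixed family of problems with two states on which any method that guarantees $\|\hat K-K^*\|\le\eta$ with probability $3/4$ needs $\Omega(\eta^{-2})$ transitions.*

*Proof.* See Appendix VII. ∎

## V. Numerical Results

We illustrate Theorems 2 and 3 by evaluating the formulas of Appendix I at $\chi=1$, $\epsilon=0.1$ and $\tau=0.01$. No simulation is involved, and the proofs do not use these rounded values. The risk-neutral violation probability is about $42\%$.

| Gain | $K$ | $J$ | $J_c$ | $J+J_c$ |
|---|---|---|---|---|
| Local minimizer for $\lambda=1$ | $(0,\ 0.548)$ | 1.505 | 0.413 | 1.917 |
| Second local minimizer for $\lambda=1$ | $(0,\ 0.954)$ | 1.913 | 0.016 | 1.929 |
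| Solution of (2) for $\delta=\bar\Phi(1)$ | $(0,\ 0.901)$ | 1.821 | 0.159 | 1.980 |

With the same penalty, NPG can therefore settle at a violation probability of $41\%$ or $1.6\%$, depending on its starting point. Averaging the first two rows so that the mean risk is $\delta$ bounds the dual value by $1.77$. The duality gap thus exceeds $0.05$.

## VI. Conclusion

A fixed penalty on violations guarantees gradient dominance, global convergence and strong duality exactly up to a risk-neutral violation probability of $\bar\Phi(1/2)$. Rescaling the multiplier gives linear convergence to the constrained optimum at every level, together with a model free guarantee whose exponent in the accuracy is optimal.

The results are limited to Gaussian noise, half-space events and linear gains. The constants in Theorems 4 and 5 are not explicit, and intermediate gains need not be feasible. The neural critics and the deep deterministic policy gradient method tested in [1] are not covered.

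## Appendix I: Parameters

All counterexamples use the family
$$A=\begin{bmatrix}0&\chi\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad q=\begin{bmatrix}1/\epsilon\\0\end{bmatrix},\quad Q=I,\quad R=1,$$
with $\Sigma_w=\operatorname{diag}(\tau^2/2,1)$, $\Sigma_\sigma=\tau^2/2$ and $\tau>0$. Thus $W=\operatorname{diag}(\tau^2,1)$.

Put $v=2+\nu/\epsilon^2$. Substitution shows that $P=\operatorname{diag}(v-1,\ 1+\chi^2(1-1/v))$ solves the Riccati equation for $J_\nu$. Hence
$$K(\nu)=\big(0,\ \chi(1-1/v)\big),\qquad Z(\nu)=\epsilon\,(\tau^2+\chi^2/v^2)^{-1/2}.\tag{14}$$
For $\chi=1$, the inverse of $Z$ is
$$N(t)=\frac{\epsilon t}{\sqrt{1-\tau^2t^2/\epsilon^2}}-2\epsilon^2,\qquad z_{\rm lq}\le t<\epsilon/\tau.$$
A prescribed value of $z_{\rm lq}$ is obtained with $\epsilon=z_{\rm lq}\sqrt{\tau^2+1/4}$. With this choice,
$$N(t)\to\tfrac12z_{\rm lq}(t-z_{\rm lq})\quad\text{as }\tau\to0,\tag{15}$$
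in $C^1$ on bounded intervals.

## Appendix II: Proof of Lemma 2

Consider the Hilbert space of square-summable sequences $h=(X_k,U_k)_{k\ge0}$, where $X_k\in\mathbb R^{n\times n}$ and $U_k\in\mathbb R^{p\times n}$, with
$$\|h\|^2=\sum_k\operatorname{tr}(X_k^\top QX_k+U_k^\top RU_k).$$
Let $\mathcal A$ be the closed affine subspace defined by $X_0=W^{1/2}$ and $X_{k+1}=AX_k+BU_k$. Let $\Pi$ be the orthogonal projection onto its direction space. Define $\mathsf Th=(q^\top X_k)_k\in\ell^2$. Since $Q\succeq q_0qq^\top$, we have $\|h\|^2\ge q_0\|\mathsf Th\|^2$.

A gain $K\in\mathcal K$ gives $h_K=(A_K^kW^{1/2},-KA_K^kW^{1/2})_k\in\mathcal A$, with
$$J(K)=\|h_K\|^2+\operatorname{tr}(R\Sigma_\sigma),\qquad s(K)=\|\mathsf Th_K\|^2.$$
The Riccati feedback is optimal among all square-summable trajectories. Therefore $h_\nu:=h_{K(\nu)}$ minimizes $\|h\|^2+\nu\|\mathsf Th\|^2$ on $\mathcal A$. Expanding around this minimizer gives
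$$\Delta_\nu(K)=\|h_K-h_\nu\|^2+\nu\|\mathsf T(h_K-h_\nu)\|^2\ge(q_0+\nu)\big(\|\mathsf Th_K\|-\|\mathsf Th_\nu\|\big)^2,$$
which is (11).

The optimality condition is $\Pi h_\nu=-\nu\Pi\mathsf T^*\mathsf Th_\nu$. In particular $\Pi h_0=0$, so $h_\nu-h_0=\Pi h_\nu$. Consequently $y=\mathsf Th_\nu$ satisfies
$$y=(I+\nu\mathsf S)^{-1}\mathsf Th_0,\qquad\mathsf S=\mathsf T\Pi\mathsf T^*\succeq0.$$
Let $\mathsf U=\mathsf S(I+\nu\mathsf S)^{-1}\succeq0$. Differentiation in $\nu$ gives $y'=-\mathsf Uy$ and $y''=2\mathsf U^2y$. Since $Z=1/\|y\|$, the Cauchy–Schwarz inequality yields
$$Z'=\frac{\langle y,\mathsf Uy\rangle}{\|y\|^3}\ge0,\qquad Z''=\frac{3\big(\langle y,\mathsf Uy\rangle^2-\|y\|^2\|\mathsf Uy\|^2\big)}{\|y\|^5}\le0.$$

Finally, $Z$ is analytic and bounded by $(q^\top Wq)^{-1/2}$. If it is affine on some interval, it is therefore constant. Otherwise $Z'$ is strictly decreasing and nonnegative, hence positive. ∎

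## Appendix III: Proof of Lemma 4

Let $K_\lambda$ minimize $\mathcal L(\cdot,\lambda)$. Put $z_\lambda=z(K_\lambda)$, $\nu_\lambda=\lambda\omega(z_\lambda)$ and $Y(t)=Z(\lambda\omega(t))$. By (5), $K_\lambda=K(\nu_\lambda)$, so $Y(z_\lambda)=z_\lambda\ge z_{\rm lq}\ge\frac12$.

**Step 1: a scalar error bound.** We show that
$$\Big|\frac1t-\frac1{Y(t)}\Big|\ge\theta\,\Big|\frac1t-\frac1{z_\lambda}\Big|\qquad\text{for all }t>0.\tag{16}$$
If $Z$ is constant, this holds with factor $1$. Assume it is not, so that $z_\lambda>z_{\rm lq}$.

Let $t>4$. Then $\omega(t)-\omega(z_\lambda)$ has the sign of $z_\lambda-t$. For $z_\lambda\ge\sqrt3$ this follows from monotonicity. For $z_\lambda<\sqrt3$ it follows from $\omega(t)<\omega(4)<\omega(\frac12)\le\omega(z_\lambda)$. Thus $z_\lambda$ lies between $t$ and $Y(t)$, and (16) holds with factor $1$.

Now let $t\le4$. Define
$$\varrho=\frac{t-\frac12}{z_\lambda-\frac12},\qquad\xi=\frac m{z_\lambda-\frac12}\in[0,1),\qquad\tilde t=z_{\rm lq}+\varrho(z_\lambda-z_{\rm lq})=t+\xi(z_\lambda-t).$$

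- If $t\ge z_\lambda$, then $\varrho\ge1$, and Lemma 3 gives $\lambda\omega(t)\le\varrho\nu_\lambda$. Monotonicity and concavity of $Z$ give $Y(t)\le Z(\varrho\nu_\lambda)\le\tilde t\le t$.
- If $\frac12<t\le z_\lambda$, then $0<\varrho\le1$ and $\lambda\omega(t)\ge\varrho\nu_\lambda$. In the same way, $Y(t)\ge Z(\varrho\nu_\lambda)\ge\tilde t\ge t$.
- If $t\le\frac12$, then $\varrho\le0$ and $Y(t)>z_{\rm lq}\ge\tilde t\ge t$.

In every case $\tilde t$ lies between $t$ and $Y(t)$, so
$$\Big|\frac1t-\frac1{Y(t)}\Big|\ge\Big|\frac1t-\frac1{\tilde t}\Big|=\frac{\xi z_\lambda}{\tilde t}\Big|\frac1t-\frac1{z_\lambda}\Big|.$$
Since $\tilde t\le4+\xi z_\lambda$ and $\xi z_\lambda\ge m$, the factor is at least $m/(m+4)$. This proves (16) for $m>0$.

If $m=0$, strict concavity in the cases above gives $Y(t)\ne t$ for $t\ne z_\lambda$. Lemma 3 and strict concavity also give
$$Y'(z_\lambda)=\nu_\lambda Z'(\nu_\lambda)\frac{\omega'(z_\lambda)}{\omega(z_\lambda)}\le\frac{\nu_\lambda Z'(\nu_\lambda)}{Z(\nu_\lambda)-Z(0)}<1.$$
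The ratio of the two absolute values in (16) therefore has a positive limit at $z_\lambda$. It tends to $1$ as $t\to0$. It thus extends to a positive continuous function on $[0,4]$, which proves (16) for some $\theta>0$.

If $K$ is stationary, then $Y(z(K))=z(K)$. By (16), $z(K)=z_\lambda$, and hence $K=K(\nu_\lambda)=K_\lambda$.

**Step 2: the nonquadratic remainder.** Fix $K$, and write $z=z(K)$ and $\nu=\lambda\omega(z)$. Then
$$G(K)=J_\nu(K)-J_\nu(K_\lambda)+b\le\Delta_\nu(K)+b,$$
where
$$b=\lambda\big(\bar\Phi(z)-\bar\Phi(z_\lambda)\big)-\nu(z^{-2}-z_\lambda^{-2})=2\lambda\int_z^{z_\lambda}\frac{\omega(t)-\omega(z)}{t^3}\,dt.$$
We claim that
$$b\le\nu\Big(1+\frac8z\Big)\Big(\frac1z-\frac1{z_\lambda}\Big)^2.\tag{17}$$

Convexity of $\bar\Phi$ on $(0,\infty)$ gives $\bar\Phi(z)-\bar\Phi(z_\lambda)\le\varphi(z)(z_\lambda-z)$. Substituting $\lambda\varphi(z)=2\nu/z^3$ gives
$$b\le\nu\Big(1+\frac{2z_\lambda}z\Big)\Big(\frac1z-\frac1{z_\lambda}\Big)^2.$$
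This proves (17) for $z_\lambda\le4$. If $z_\lambda>4$ and $z\ge\sqrt3$, the integral formula gives $b\le0$. If $z_\lambda>4$ and $z<\sqrt3$, the bound $\bar\Phi(z)\le\frac12e^{-z^2/2}$ gives $b\le\sqrt{2\pi}\,\nu/z^3$. Then (17) follows from $\sqrt{2\pi}<8(1-\sqrt3/4)^2$.

Combining (11), (16) and (17) gives
$$b\le\theta^{-2}\,\frac{\nu(1+8/z)}{\nu+q_0}\,\Delta_\nu(K).$$
Since $8\nu/z=4\lambda z^2\varphi(z)\le2\lambda$, this proves (12). ∎

## Appendix IV: Proof of Theorem 1

**(a)** Take $\nu=\lambda\omega(z(K))\le\lambda/4$. By (9) and (12),
$$G(K)\le\kappa S_\lambda\|E\|^2/\sigma_{\min}(R).\tag{18}$$
The claim follows from $\|\nabla_K\mathcal L\|=2\|E\Sigma_K\|\ge2\sigma_{\min}(W)\|E\|$.

**(b)** The NPG step is $D=K'-K=-2\alpha E$. The step size condition gives $D^\top E+E^\top D+D^\top HD\preceq0$. Hence
$$P-A_{K'}^\top PA_{K'}=Q+\nu qq^\top+K'^\top RK'-(D^\top E+E^\top D+D^\top HD)\succ0.$$
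Since $P\succ0$, this shows $K'\in\mathcal K$.

Let $\varsigma=\sqrt{s(K)}$ and $\varsigma'=\sqrt{s(K')}$. The sequences $X_k=A_K^kW^{1/2}$ and $X_k'=A_{K'}^kW^{1/2}$ satisfy
$$X_k'-X_k=-\sum_{j<k}A_K^{k-1-j}BDX_j'.$$
The triangle inequality and Young's convolution inequality give
$$(\varsigma'-\varsigma)^2\le\sum_k\|q^\top(X_k'-X_k)\|^2\le g_K^2\operatorname{tr}(\Sigma_{K'}D^\top D).$$

The function $\psi(y)=\bar\Phi(1/y)$ satisfies $\lambda\psi'(\varsigma)=2\nu\varsigma$. Also $\psi''(1/t)=t^3(t^2-2)\varphi(t)\le t^5\varphi(t)<2$ for all $t>0$. Taylor's formula and $2\varsigma(\varsigma'-\varsigma)\le\varsigma'^2-\varsigma^2$ give
$$\lambda\big(J_c(K')-J_c(K)\big)\le\nu\big(s(K')-s(K)\big)+\lambda(\varsigma'-\varsigma)^2.$$
Together with (8), this yields
$$G(K')-G(K)\le\operatorname{tr}\Big(\Sigma_{K'}\big(2D^\top E+D^\top(H+\lambda g_K^2I)D\big)\Big)\le-2\alpha\sigma_{\min}(W)\|E\|^2.$$
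Now apply (18).

**(c)** For later use, we allow an error in the update. Let $f$ be $\mathcal L(\cdot,\lambda)$ or $J_\nu$, with $K\in\mathcal K$ and the multiplier ranging over compact sets. Let
$$K'=K-\alpha(\mathcal M^{-1}\nabla f(K)+e_1),\qquad\|e_1\|\le\zeta\le1.$$
For small $\alpha$, the segment $[K,K']$ lies in a fixed compact subset of $\mathcal K$, on which the Hessian of $f$ is bounded. The eigenvalues of $\mathcal M$ are bounded above and away from zero. Taylor's formula and Young's inequality give
$$f(K')\le f(K)-a\alpha\|\nabla f(K)\|^2+C\alpha\zeta^2.\tag{19}$$

Apply this on the compact set $\{G\le G(K_0)+1\}$. By (a), $G(K')\le(1-a\alpha)G(K)+C\alpha\zeta^2$. For small $\zeta$, induction keeps all iterates in this set and gives
$$G(K_i)\le(1-a\alpha)^iG(K_0)+C\zeta^2.\tag{20}$$
Taking $\zeta=0$ proves (c). ∎

## Appendix V: Proofs of Theorems 2 and 3

**Stationary points.** Suppose $Z$ is not constant. By Lemma 2, it has a convex analytic inverse $N$ on $[z_{\rm lq},\sup Z)$. Put $K^t=K(N(t))$ and $\Lambda(t)=N(t)/\omega(t)$. By (5), the stationary points of $\mathcal L(\cdot,\lambda)$ are exactly the gains $K^t$ with $\Lambda(t)=\lambda$.

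At $K^t$ we have $\nabla J=-N(t)\nabla s$ and $s=t^{-2}$. Hence
$$\frac d{dt}\mathcal L(K^t,\lambda)=(\Lambda(t)-\lambda)\varphi(t).\tag{21}$$

At a stationary point $K^t$, let $\nu=N(t)$, $\mathsf H=\nabla^2J_\nu\succ0$ and $g=\nabla s$, with gains written as vectors. Then
$$\nabla_K^2\mathcal L=\mathsf H-\tfrac12t^3\lambda\omega'(t)\,gg^\top.$$
Implicit differentiation gives $dK(\nu)/d\nu=-\mathsf H^{-1}g$, and so $Z'(\nu)=\frac12t^3g^\top\mathsf H^{-1}g$. It follows that
$$\nabla_K^2\mathcal L\succ0\iff\lambda\omega'(t)Z'(\nu)<1\iff\Lambda'(t)>0.\tag{22}$$

**Proof of Theorem 2.** Use Appendix I with $\chi=1$ and the prescribed $z_{\rm lq}<\frac12$. By (15) and Lemma 3, $\Lambda'(1)<0$ for small $\tau$. Fix such a $\tau$, and choose $t_-<1<t_+$ with $\Lambda(t_-)>\Lambda(t_+)>0$.

Choose a regular value $\lambda$ of $\Lambda$ strictly between these two values. We have $\Lambda(z_{\rm lq})=0$, and $\Lambda(t)\to\infty$ as $t\to\epsilon/\tau$. So $\Lambda=\lambda$ has roots $t_1<t_-$ and $t_2>t_+$ at which $\Lambda'>0$. By (22), both give local minimizers with positive definite Hessian.

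These roots continue smoothly in $\lambda$. The difference of the two Lagrangian values has $\lambda$-derivative $\bar\Phi(t_1)-\bar\Phi(t_2)\ne0$. The values therefore differ on an open interval of multipliers, and there one minimizer is not global.

At that minimizer, the Jacobian of (6) is $I-\alpha\mathcal M^{-1}\nabla_K^2\mathcal L$. Its spectral radius is below $1$ for small $\alpha$, so the minimizer attracts a neighborhood. ∎

**Proof of Theorem 3.** From $J_\nu(K(\nu))\le J_\nu(\bar K)$ we get $s(K(\nu))\le s(\bar K)+J(\bar K)/\nu$. Assumption 1 thus gives $\sup Z>z_\delta>z_{\rm lq}$. The gain $K^*=K^{z_\delta}$ solves (2), because it minimizes $J+N(z_\delta)s$ and meets the constraint with equality. Note that $\mathcal L(K^*,\lambda)=J(K^*)$ for every $\lambda$.

The dual function is upper semicontinuous and tends to $-\infty$ by Assumption 1, so its supremum is attained. Strong duality therefore holds exactly when $K^*$ minimizes $\mathcal L(\cdot,\lambda)$ for some $\lambda$. Stationarity forces $\lambda=\Lambda(z_\delta)$. All minimizers lie on the curve $K^t$, so by (21) strong duality is equivalent to
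$$\int_{z_\delta}^y\big(\Lambda(t)-\Lambda(z_\delta)\big)\varphi(t)\,dt\ge0\quad\text{for all }y\in[z_{\rm lq},\sup Z).\tag{23}$$

Let $k=N(z_\delta)/(z_\delta-z_{\rm lq})>0$. By convexity, $N(t)-k(t-z_{\rm lq})$ is nonpositive for $t\le z_\delta$ and nonnegative for $t\ge z_\delta$. The integral in (23) is therefore at least $kF(y)$, so (13) is sufficient.

Conversely, suppose $F(y)<0$. For small $\tau$, the system of Appendix I has $\sup Z>\max\{y,z_\delta\}$ and so satisfies Assumption 1. By (15), its integral in (23) tends to $\frac12z_{\rm lq}F(y)<0$. It thus has a positive gap for small $\tau$.

For (a), $(t-z_{\rm lq})/\omega(t)$ is the product of $(t-\frac12)/\omega(t)$ and $(t-z_{\rm lq})/(t-\frac12)$. Both factors are nonnegative and nondecreasing for $t>z_{\rm lq}$, so $F\ge0$.

For (b), $F(1)=F'(1)=0$, and $F''(1)<0$ by Lemma 3.

For (c), fix $z_\delta$ and let $z_{\rm lq}\to0$. Then
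$$F(2z_{\rm lq})=-2\int_{2z_{\rm lq}}^{z_\delta}\frac{t-z_{\rm lq}}{t^3}\,dt+O(1)\to-\infty.\qquad∎$$

## Appendix VI: Proof of Theorem 4

Define
$$c_j(K)=s_j(K)-z_{\delta_j}^{-2},\qquad\ell(K,\nu)=J(K)+\nu^\top c(K),\qquad d(\nu)=\ell(K(\nu),\nu).$$
Feasibility means $c(K)\le0$. By (5), $\nabla_K\mathcal L(K_i,\lambda_i)=\nabla_K\ell(K_i,\nu_i)$. We analyze the iteration with errors $\|e_1\|,\|e_2\|\le\zeta\le1$:
$$K'=K-\alpha\big(\mathcal M^{-1}\nabla_K\ell(K,\nu)+e_1\big),\qquad\nu'=[\nu+\beta\hat c]_+,\qquad\hat c=c(K')+e_2.$$

**Step 1: the dual function.** The function $d$ is concave and smooth, with $\nabla d(\nu)=c(K(\nu))$. Its superlevel sets in $\mathbb R^r_+$ are compact, since $d(\nu)\le J(\bar K)+\nu^\top c(\bar K)$. Let $\nu^*$ be a maximizer, $d^*=d(\nu^*)$ and $K^*=K(\nu^*)$.

The optimality conditions give $c(K^*)\le0$ and $\nu^{*\top}c(K^*)=0$. Hence $K^*$ is optimal and $J(K^*)=d^*$. Every optimal gain minimizes $\ell(\cdot,\nu^*)$, so $K^*$ is unique.

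The polyhedron
$$\mathcal P=\{\nu\ge0:\ \nu^\top c(K^*)=0,\ \nabla_K\ell(K^*,\nu)=0\}$$
contains $\nu^*$. On it, $K(\nu)=K^*$ and $d(\nu)=d^*$. For $\nu\ge0$ in a bounded set, the left inequality in (9) gives
$$d^*-d(\nu)=-\nu^\top c(K^*)+\Delta_\nu(K^*)\ge a\big(|\nu^\top c(K^*)|^2+\|\nabla_K\ell(K^*,\nu)\|^2\big).$$
Hoffman's bound [16] states that the distance from any $\nu\ge0$ to a nonempty polyhedron $\{\nu\ge0:U\nu=b\}$ is at most $C\|U\nu-b\|$. Therefore, on bounded sets,
$$\operatorname{dist}(\nu,\mathcal P)^2\le C(d^*-d(\nu)).\tag{24}$$

**Step 2: the policy update.** Let
$$V(K,\nu)=\Delta_\nu(K)+d^*-d(\nu)=\ell(K,\nu)-2d(\nu)+d^*.$$
The set $\mathcal S=\{V\le V(K_0,\nu_0)+1\}$ is compact in $\mathcal K\times\mathbb R_+^r$. Indeed, a bound on $V$ bounds $\nu$, and it then bounds $J(K)$ because $c$ is bounded below.

Let $(K,\nu)\in\mathcal S$, and write $\Delta=\Delta_\nu(K)$ and $\Delta'=\Delta_\nu(K')$. For small $\alpha$, (9) and (19) give
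$$\Delta'\le(1-a\alpha)\Delta+C\alpha\zeta^2.\tag{25}$$
For $\beta\le\alpha$, the pair $(K',\nu')$ lies in a fixed compact set. Let $L$ be a Lipschitz constant of $\nabla d$ on a bounded convex subset of $\mathbb R_+^r$ containing all such $\nu,\nu'$. Assume $L\beta\le\frac14$.

**Step 3: the multiplier update.** Put $v=(\nu'-\nu)/\beta$ and $e=\hat c-\nabla d(\nu)$. Since $c$ is Lipschitz on compact sets, (10) and (25) give
$$\|e\|^2\le C(\Delta+\zeta^2).$$
The projection satisfies
$$(\hat c-v)^\top(\tilde\nu-\nu')\le0\quad\text{for all }\tilde\nu\ge0.\tag{26}$$
Taking $\tilde\nu=\nu$ gives $\hat c^\top v\ge\|v\|^2$. Consequently
$$\begin{aligned}V(K',\nu')-V(K',\nu)&\le\beta v^\top\big(c(K')-2\nabla d(\nu)\big)+L\beta^2\|v\|^2\\&=\beta v^\top(-\hat c+2e-e_2)+L\beta^2\|v\|^2\\&\le-\tfrac\beta2\|v\|^2+C\beta(\Delta+\zeta^2).\end{aligned}$$
Add (25), and take $\beta/\alpha$ below a sufficiently small constant $\bar\beta$. This gives
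$$V(K',\nu')\le V(K,\nu)-\tfrac\beta2(\Delta+\|v\|^2)+C\alpha\zeta^2.\tag{27}$$

**Step 4: contraction.** Let $\tilde\nu$ be the point of $\mathcal P$ nearest to $\nu'$. Concavity and (26) give
$$d^*-d(\nu')\le\big(\nabla d(\nu')-\hat c+v\big)^\top(\tilde\nu-\nu')\le(2\|v\|+\|e\|)\operatorname{dist}(\nu',\mathcal P).$$
By (24), $d^*-d(\nu')\le C(\|v\|^2+\|e\|^2)$. Smoothness of $d$ also gives
$$\Delta_{\nu'}(K')\le\Delta'+\beta v^\top(e-e_2)+\tfrac12L\beta^2\|v\|^2.$$
Adding these bounds yields $V(K',\nu')\le C(\Delta+\|v\|^2+\zeta^2)$. Substitution in (27) gives
$$(1+a\beta)V(K',\nu')\le V(K,\nu)+C\alpha\zeta^2.$$

If $(\alpha/\beta)\zeta^2$ is small, induction keeps all iterates in $\mathcal S$. On $\mathcal S$, we have $\|K-K^*\|^2\le CV(K,\nu)$, by (10), (24) and the local Lipschitz continuity of $K(\nu)$. Hence
$$\|K_i-K^*\|^2\le C(1+a\beta)^{-i}+C(\alpha/\beta)\zeta^2.\tag{28}$$
The theorem is the case $\zeta=0$. ∎

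## Appendix VII: Proof of Theorem 5

As long as all update errors are at most a small $\zeta$, the proofs of (20) and (28) confine the gains and multipliers to fixed compact sets. The estimates below are uniform on those sets and are conditional on the past.

**Bias.** The state $x_T$ is centered Gaussian with covariance
$$\Sigma_{K,T}=\Sigma_K-(A_K)^T\,\Sigma_K\,(A_K^\top)^T\succeq W\qquad(T\ge1),$$
where the superscript $T$ denotes a power. On a compact subset of $\mathcal K$, we have $\|A_K^k\|\le Ce^{-ak}$. Thus $\Sigma_{K,T}-\Sigma_K$ and its derivative in $K$ are $O(e^{-aT})$. Moreover,
$$\mathrm Ef=\operatorname{tr}\big((Q+K^\top RK)\Sigma_{K,T}\big)+\operatorname{tr}(R\Sigma_\sigma),\qquad\mathrm Eb_j=\bar\Phi\big((q_j^\top\Sigma_{K,T+1}q_j)^{-1/2}\big).$$
The matrix $\Gamma$ is the gradient in $K$ of the log-likelihood of the trajectory. Differentiating the Gaussian policy densities under the integral gives $\mathrm E[f\Gamma]=\nabla\mathrm Ef$ and $\mathrm E[b_j\Gamma]=\nabla\mathrm Eb_j$. All the estimates therefore have bias $O(e^{-aT})$.

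**Fluctuation.** The vectors $x_k,u_k,\sigma_k$ are Gaussian with bounded covariance, so their $L^l$ norms are at most $C\sqrt l$ for $l\ge2$. By Hölder's inequality, each single-trajectory estimate has $L^l$ norm at most $CTl^2$.

By the Marcinkiewicz–Zygmund inequality, the average of $M$ independent copies of a centered variable $X$ has $L^l$ norm at most $C\sqrt{l/M}\,\|X\|_{L^l}$. Markov's inequality then bounds all estimation errors at one gain by
$$C\big(e^{-aT}+Tl^{5/2}M^{-1/2}\big),$$
except with probability $e^{-l}$.

**Upper bounds.** On the compact sets in question, $\Sigma_K\succeq W$ and each $J_{c,j}$ stays in a compact subinterval of $(0,\frac12)$. The NPG direction and the multiplier increment are therefore Lipschitz functions of the estimates near their true values.

For a run of $I$ iterations, take
$$l=2+\log\frac{I+1}\gamma,\qquad T=\lceil C\log(2/\zeta)\rceil,\qquad M=\lceil CT^2l^5\zeta^{-2}\rceil.$$
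A union bound over the first inaccurate batch shows that, with probability at least $1-\gamma$, all update errors are at most $\zeta$. Take $I=O(\log(1/\eta))$. Part (a) follows from (20) with $\zeta$ a small multiple of $\sqrt\eta$. Part (b) follows from (28) with $\zeta$ a small multiple of $\eta$. In both cases the number of transitions is $(I+1)M(T+1)=\tilde O(\zeta^{-2})$.

**Lower bound.** In Appendix I, fix $\epsilon,\tau,\delta$ with $\tau^2<\epsilon^2/z_\delta^2<\tau^2+\frac14$, and let $\chi\in[1,2]$ be unknown. Assumption 1 holds, the constraint is active, and $K_0=0$ is stabilizing. By (14),
$$K^*=\Big(0,\ \chi-\sqrt{\epsilon^2/z_\delta^2-\tau^2}\Big).$$
A method with accuracy $\eta$ and success probability $3/4$ therefore distinguishes $\chi=1$ from $\chi=1+3\eta$. The two laws of its observations must be at total variation distance at least $\frac12$. By Pinsker's inequality, their relative entropy is at least $\frac12$.

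Given the state and the input, one transition contributes $9\eta^2(x^{(2)})^2/\tau^2$ to the relative entropy, where $x^{(2)}$ is the second state coordinate. Whatever inputs are used, this coordinate is either $0$ after a reset or the standard normal noise generated by the preceding transition. By the chain rule, $n_0$ transitions give relative entropy at most $9n_0\eta^2/\tau^2$. Hence $n_0\ge\tau^2/(18\eta^2)$. ∎
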